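# The sharp constant 4/π² for the relaxed hybrid steepest descent method with an almost maximal equilibrium step

Claude

*Autonomous unpublished manuscript*

## Abstract

The relaxed hybrid steepest descent method computes, in a Hilbert space, a common solution of three problems: a fixed point problem for a mapping $S$, a variational inequality for a $\xi$-inverse strongly monotone mapping $B$, and a generalized mixed equilibrium problem with a $\beta$-inverse strongly monotone mapping $D$. Its original analysis requires $S$ to be nonexpansive and the step sizes for $B$ and $D$ to satisfy $\alpha<2\xi$ and $\lambda<2\beta$. For constant step sizes and a fixed relaxation parameter in $(0,1)$, we determine how far the first two requirements can be weakened as $\nu=1-\lambda/(2\beta)\to0$.

For fixed $\alpha<2\xi$, strong convergence on all consistent problems extends to $k$-strict pseudocontractions $S$ up to $k=(4/\pi^2+o(1))\nu$, and no further. For averaged $S$ with a fixed constant, the threshold is $\alpha=2\xi\,[1+(4/\pi^2+o(1))\nu]$. The matching examples are finite-dimensional and have unbounded iterates. If the domain is the whole space, $S=I$ and $B$ is the gradient of a convex function, the sharp constant is $1/2$ instead.

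## 1. Introduction

Throughout, $C$ is a nonempty closed convex set in a real Hilbert space $H$, $P_C$ is the metric projection onto $C$, and $F(S)$ is the fixed point set of a mapping $S$. Let $F:C\times C\to\mathbb R$, $\varphi:C\to\mathbb R\cup\{+\infty\}$ and $D:C\to H$ be given. The *generalized mixed equilibrium problem* asks for $x\in C$ with
$$F(x,y)+\langle Dx,y-x\rangle+\varphi(y)-\varphi(x)\ge0,\qquad\forall y\in C.\tag{1.1}$$
Its solution set is written $GMEP(F,\varphi,D)$. For $F=0$ and $\varphi=0$ it is a variational inequality, with solution set $VI(C,D)$.

**Definition 1.1.** Let $\xi>0$ and $k<1$.

(1) A mapping $B:C\to H$ is *$\xi$-inverse strongly monotone* if $\langle Bx-By,x-y\rangle\ge\xi\|Bx-By\|^2$ for all $x,y\in C$.

(2) A mapping $S:C\to H$ is a *$k$-strict pseudocontraction*, or briefly *$k$-strict*, if
$$\|Sx-Sy\|^2\le\|x-y\|^2+k\|(I-S)x-(I-S)y\|^2,\qquad\forall x,y\in C.$$

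We allow negative $k$. The cases $k=0$, $k<0$ and $k=-1$ describe nonexpansive, averaged and firmly nonexpansive mappings, respectively.

Yamada [2] proposed the hybrid steepest descent method, which is built from mappings of the form $S-\alpha BS$. Marino and Xu [3] selected a fixed point of a nonexpansive mapping by means of a contraction $f$ and a strongly positive operator $A$:
$$x_{n+1}=\beta_n\gamma f(x_n)+(I-\beta_nA)Sx_n.\tag{1.2}$$
Takahashi and Takahashi [4] treated (1.1) with $\varphi=0$ by a forward step on $D$ followed by the resolvent $T^F_\lambda$. Jung [5] studied a composite scheme that ends with a relaxed step:
$$y_n=\beta_nf(x_n)+(1-\beta_n)ST^F_{\lambda_n}x_n,\qquad x_{n+1}=(1-\delta_n)y_n+\delta_nSy_n.\tag{1.3}$$

Onjai-uea, Jaiboon and Kumam [1] combined these ideas in the relaxed hybrid steepest descent method. With constant $\alpha,\delta,\lambda$ and $x_1\in C$, it reads
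$$\begin{cases}u_n=T^{(F,\varphi)}_\lambda(x_n-\lambda Dx_n),\\ y_n=P_C\big[\beta_n\gamma f(x_n)+(I-\beta_nA)P_C(Su_n-\alpha BSu_n)\big],\\ x_{n+1}=(1-\delta)y_n+\delta P_C(Sy_n-\alpha BSy_n).\end{cases}\tag{1.4}$$
We have added the outer projection in the second line so that $Sy_n$ is always defined. It has no effect whenever the original scheme is well defined. Theorem 3.1 of [1] asserts strong convergence to a point of
$$\Theta=F(S)\cap VI(C,B)\cap GMEP(F,\varphi,D)$$
when $\Theta\neq\emptyset$, $S$ is nonexpansive, $\alpha<2\xi$ and $\lambda<2\beta$. The argument rests on the nonexpansiveness of $S-\alpha BS$ [1, Lemma 2.4].

We ask how far $S-\alpha BS$ may be from nonexpansive. For a $k$-strict mapping $S$, put
$$\nu=1-\frac{\lambda}{2\beta},\qquad \ell=\frac{2\xi}{\alpha}-1,\qquad \varepsilon=\frac{k\ell}{\ell-k}\quad(\ell>k).\tag{1.5}$$
For small $\varepsilon$, the mapping $S-\alpha BS$ is $\varepsilon$-strict, while the equilibrium step is $(-\nu)$-strict. The setting of [1] corresponds to $\varepsilon=0$.

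The usual treatments of $\varepsilon>0$ change the algorithm. One can average the strict pseudocontraction before using it, following Browder and Petryshyn [6]. Alternatively, the composition rules of Bartz, Dao and Phan [7], Giselsson and Moursi [8] and Cegielski [9] show that the product of the two steps is a strict pseudocontraction when $\varepsilon\le\rho\nu$, $\rho<1$ and $\nu$ is small. One can then relax the whole product. These are the closest results known to us. They do not cover (1.4), where the product is never relaxed and an equilibrium step separates each relaxed step from the next unrelaxed one.

In this article we show that, for fixed $\delta\in(0,1)$ and $\nu\to0$, the critical value of $\varepsilon/\nu$ for (1.4) is $4/\pi^2=0.405\ldots$. A Lipschitz estimate within one iteration gives only $1/4$, and linear examples do not detect the obstruction (Remark 3.5). We also show that, over all $\delta\in(0,1)$ and $\lambda\in(0,2\beta)$, the critical $\varepsilon$ is $\min\{\nu,\delta(1-\delta)\}$ up to absolute constants.

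The convergence proof combines inequalities between distant iterates. This is the multiplier idea of Zames and Falb [11], brought to optimization by Lessard, Recht and Packard [12]. Such inequalities also underlie the long gradient steps of Altschuler and Parrilo [10]. Our main example uses interpolation of operators, as in [14], and an orbit on roots of unity, as in [13]. What is new is an explicit family of multipliers and an explicit family of orbits that approach the same constant. We do not use the convergence theorem of [1].

## 2. Preliminaries

We begin with five known results.

**Lemma 2.1.** [15]

(i) For $k<1$, a mapping $S$ is $k$-strict if and only if $I-S$ is $\frac{1-k}2$-inverse strongly monotone, and if and only if $kI+(1-k)S$ is nonexpansive. The projection $P_C$ is $(-1)$-strict.

(ii) If $V:C\to H$ is nonexpansive, then $F(V)$ is closed and convex. If moreover $x_n\in C$, $x_n\rightharpoonup x$ and $x_n-Vx_n\to0$, then $x\in F(V)$.

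(iii) (Kirszbraun) A nonexpansive mapping from a subset of $H$ into $H$ has a nonexpansive extension to $H$.

(iv) If $G:H\to\mathbb R$ is convex and $\nabla G$ is $L$-Lipschitz, then
$$G(x)\ge G(y)+\langle\nabla G(y),x-y\rangle+\tfrac1{2L}\|\nabla G(x)-\nabla G(y)\|^2.$$

As in [1], $\varphi$ is proper, convex and lower semicontinuous, and $F$ has the following properties for all $x,y\in C$:

- (H1) $F(x,x)=0$;
- (H2) $F(x,y)+F(y,x)\le0$;
- (H3) $F(\cdot,y)$ is weakly upper semicontinuous;
- (H4) $F(x,\cdot)$ is convex;
- (H5) $F(x,\cdot)$ is lower semicontinuous.

We also assume one of the following:

- (B1) for all $x\in H$ and $\lambda>0$, there is $y\in C\cap\operatorname{dom}\varphi$ such that $F(z,y)+\varphi(y)+\lambda^{-1}\langle y-z,z-x\rangle<\varphi(z)$ for every $z\in C$ outside some bounded set;
- (B2) $C$ is bounded.

**Lemma 2.2.** [16] Under these assumptions, for $\lambda>0$ and $x\in H$ there is exactly one point $z=T_\lambda^{(F,\varphi)}x\in C$ with
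$$F(z,y)+\varphi(y)-\varphi(z)+\lambda^{-1}\langle y-z,z-x\rangle\ge0,\qquad\forall y\in C.$$
The mapping $T_\lambda^{(F,\varphi)}$ is firmly nonexpansive.

**Lemma 2.3.** [17] Let $a_n\ge0$ and $a_{n+1}\le(1-b_n)a_n+b_nc_n$, where $b_n\in(0,1)$, $\sum b_n=\infty$ and $\limsup c_n\le0$. Then $a_n\to0$.

**Lemma 2.4.** (Matrix Fejér–Riesz theorem [18]) A square matrix trigonometric polynomial of degree at most $M$ that is positive semidefinite on $|\zeta|=1$ equals $G(\zeta)^*G(\zeta)$ there, for some matrix polynomial $G$ of degree at most $M$.

**Lemma 2.5.** (Kaluza [19]) Let $c_0=1$, $c_n>0$ and $c_n^2\le c_{n-1}c_{n+1}$ for $n\ge1$. Then all coefficients of $1/\sum_{n\ge0} c_nz^n$ other than the constant term are nonpositive.

From now on we write
$$U=S-\alpha BS,\qquad T=P_CU,\qquad J=T_\lambda^{(F,\varphi)}(I-\lambda D).$$
The next lemma is an instance of the composition rules in [7–9]. We include its short proof.

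**Lemma 2.6.** Let $S:C\to C$ be $k$-strict, and let $B$ and $D$ be $\xi$- and $\beta$-inverse strongly monotone. Suppose that $\alpha>0$, $0<\lambda<2\beta$, $\ell>k$ and $\varepsilon<1/2$. Then $U$ is $\varepsilon$-strict, $T$ is $\frac{\varepsilon}{1-\varepsilon}$-strict and $J$ is $(-\nu)$-strict. If $\Theta\ne\emptyset$, then $\Theta=F(T)\cap F(J)$.

*Proof.* Whenever $\ell>k$, we have
$$k\|s\|^2-\ell\|t\|^2=\frac{k\ell}{\ell-k}\|s+t\|^2-\frac{\|ks+\ell t\|^2}{\ell-k}.\tag{2.1}$$
So a $k$-strict mapping followed by a $(-\ell)$-strict mapping satisfies the inequality of Definition 1.1(2) with constant $k\ell/(\ell-k)$. The mappings $I-\alpha B$ and $I-\lambda D$ have constants $-\ell$ and $1-2\beta/\lambda$. The projection and the resolvent have constant $-1$. This gives the three stated constants.

The definitions give $F(J)=GMEP(F,\varphi,D)$ and $\Theta\subset F(T)$. Let $p\in\Theta$ and $x\in F(T)$, and put $s=x-Sx$ and $t=\alpha(BSx-Bp)$. Then
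$$\|x-p\|^2=\|Tx-Tp\|^2\le\|x-p\|^2+k\|s\|^2-\ell\|t\|^2-\|s+t\|^2.$$
By (2.1), $s+t=0$ and $ks+\ell t=0$, so $s=0$. Hence $x=Sx=P_C(x-\alpha Bx)$, that is, $x\in F(S)\cap VI(C,B)$. □

The constant $4/\pi^2$ enters through the following inequality.

**Lemma 2.7.** For every $\Lambda>\pi^2/4$ there are $M\ge1$, $K>0$ and $q_1,\dots,q_M\ge0$ with the following property. Given any sequences $\{X_n\}$ and $\{Y_n\}$ in a real Hilbert space, put $a_n=Y_n-X_n$, $b_n=X_{n+1}-Y_n$ and
$$\Gamma_{n,m}=\|Y_{n+m-1}-X_n\|^2-\tfrac12\|X_{n+m}-X_n\|^2-\tfrac12\|Y_{n+m}-Y_n\|^2.$$
Then there are numbers $\Psi_n$ with $|\Psi_n|\le K\sum_{j=0}^M(\|a_{n+j}\|^2+\|b_{n+j}\|^2)$ such that
$$\|b_n\|^2+\sum_{m=1}^Mq_m\Gamma_{n,m}\le\Lambda\|a_n\|^2+\Psi_n-\Psi_{n+1}.\tag{2.2}$$

*Proof.* **Step 1. The weights.** Choose $r\in(0,1)$ with $\Lambda_0:=\pi^2/(4r)<\Lambda$. Define
$$g(z)=(1-z)\sum_{j\ge0}\frac{r^jz^j}{2j+1},\qquad p(z)=g(z)^2-1+\Lambda_0z=\sum_{m\ge1}p_mz^m.$$
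By partial fractions,
$$r^m\sum_{i+j=m}\frac1{(2i+1)(2j+1)}=\frac{r^m}{m+1}\sum_{j=0}^m\frac1{2j+1}=\int_0^1\!\!\int_0^1\omega^m\,ds\,dt,$$
where $\omega=r(1-s+st^2)\in[0,r]$. Therefore
$$p_m=\int_0^1\!\!\int_0^1\omega^{m-2}(1-\omega)^2\,ds\,dt\in[0,r^{m-2}]\qquad(m\ge2).$$
Also $p_1=\Lambda_0-2+2r/3>0$.

For $\zeta=e^{2i\tau}$ with $0\le\tau\le\pi$, we have
$$\operatorname{Re}g(\zeta)=|1-\zeta|\sum_{j\ge0}\frac{r^j\sin(2j+1)\tau}{2j+1}=\frac{|1-\zeta|}{\sqrt r}\operatorname{Im}\operatorname{artanh}(\sqrt r\,e^{i\tau}).$$
Since $|\operatorname{Im}\operatorname{artanh}|<\pi/4$ in the open unit disc,
$$4(\operatorname{Re}g(\zeta))^2\le\Lambda_0|1-\zeta|^2.\tag{2.3}$$

**Step 2. Geometric sequences.** Take $X_n=\zeta^nX$ and $Y_n=\zeta^nY$ in $\mathbb C$, with $|\zeta|=1$. Put $Z=\zeta X$ and omit the index $n=0$. Then $|a|=|\zeta Y-Z|$, $|b|=|Y-Z|$ and
$$\Gamma_m=(\operatorname{Re}\zeta^m)(|Y|^2+|Z|^2)-2\operatorname{Re}(\zeta^mY\bar Z).$$
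Using $\operatorname{Re}(g^2)=2(\operatorname{Re}g)^2-|g|^2$ and (2.3), we obtain
$$\begin{aligned}\Lambda_0|a|^2-|b|^2-\sum_mp_m\Gamma_m&=(\Lambda_0-1-\operatorname{Re}p)(|Y|^2+|Z|^2)+2\operatorname{Re}(g^2Y\bar Z)\\&=\Big(\tfrac{\Lambda_0}2|1-\zeta|^2-2(\operatorname{Re}g)^2\Big)(|Y|^2+|Z|^2)+|gY+\bar gZ|^2\ \ge0.\end{aligned}$$
Choose $\sigma>0$ with $(1+\sigma)\Lambda_0+\sigma\le\Lambda$, and put $q_m=(1+\sigma)p_m$. Then
$$\Lambda|a|^2-|b|^2-\sum_mq_m\Gamma_m\ge\sigma(|a|^2+|b|^2).$$
Each distance in $\Gamma_m$ is at most $m(|a|+|b|)$, so $|\Gamma_m|\le2m^2(|a|^2+|b|^2)$. Choosing $M$ with $2\sum_{m>M}m^2q_m\le\sigma$ gives
$$\Lambda|a|^2-|b|^2-\sum_{m\le M}q_m\Gamma_m\ge0.\tag{2.4}$$

**Step 3. Arbitrary sequences.** With $w_n=(a_n,b_n)$, we can write
$$\Lambda\|a_n\|^2-\|b_n\|^2-\sum_{m\le M}q_m\Gamma_{n,m}=\sum_{i,j=0}^M\langle R_{ij}w_{n+j},w_{n+i}\rangle,$$
where $R$ is a real symmetric matrix with $2\times2$ blocks $R_{ij}$.

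For $\zeta\neq1$, every pair $(a,b)\in\mathbb C^2$ occurs in Step 2. By (2.4) and continuity, $\sum R_{ij}\zeta^{j-i}$ is positive semidefinite on the circle. Factor it by Lemma 2.4, with $G=\sum G_j\zeta^j$. The real block matrix $R'=(\operatorname{Re}G_i^*G_j)$, with real parts taken entrywise, is positive semidefinite. It has the same sum as $R$ along each block diagonal.

Since the block diagonals of $R-R'$ sum to zero, its quadratic form telescopes. That is, it equals $\Psi_{n+1}-\Psi_n$, where $\Psi_n$ is a fixed quadratic form in $w_n,\dots,w_{n+M-1}$. Dropping the nonnegative form of $R'$ yields (2.2). □

## 3. Main results

We prove convergence first, then construct the examples, and finally deduce the thresholds.

**Theorem 3.1.** For every $\rho\in(0,4/\pi^2)$ there is $c>0$, depending only on $\rho$, with the following property.

Let $F$ and $\varphi$ be as in Section 2. Let $B,D:C\to H$ be $\xi$- and $\beta$-inverse strongly monotone, and let $S:C\to C$ be $k$-strict. Let $f:C\to C$ be a contraction with constant $\eta\in(0,1)$. Let $A$ be a bounded linear operator with $\langle Ax,x\rangle\ge\bar\gamma\|x\|^2$ for all $x$, and let $0<\gamma<\bar\gamma/\eta$. Suppose that $\Theta\ne\emptyset$ and that

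- (C1) $\beta_n\in(0,1)$, $\beta_n\to0$ and $\sum\beta_n=\infty$;
- (C2) $\delta\in(0,1)$, $\lambda\in(0,2\beta)$, $\alpha>0$ and $\ell>k$;
- (C3) $\varepsilon\le\min\{\rho\nu,\ c\,\delta(1-\delta)\}$, in the notation (1.5).

Then the sequence $\{x_n\}$ generated by (1.4) converges strongly to the unique $z\in\Theta$ with
$$\langle\gamma f(z)-Az,x-z\rangle\le0,\qquad\forall x\in\Theta.\tag{3.1}$$
In the *gradient case*, where $C=H$, $S=I$ and $B$ is the gradient of a convex function, the same holds for every $\rho\in(0,1/2)$.

*Proof.* We take $c\le1/4$ and reduce it finitely many times. Constants denoted by $K$ depend only on $\rho$ and remain valid when $c$ is reduced. Constants denoted by $K'$ may depend on all the data.

By Lemmas 2.1 and 2.6, $\Theta=F(T)\cap F(J)$ is closed and convex. The mapping $A-\gamma f$ is Lipschitz and strongly monotone with constant $\tau=\bar\gamma-\gamma\eta>0$. Hence (3.1) has a unique solution $z$.

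Strictness constants may be enlarged, so we replace $\varepsilon$ by the right side of (C3). Then $\varepsilon>0$, $U$ is $\varepsilon$-strict, and $T$ is $\kappa$-strict with
$$\kappa=\frac\varepsilon{1-\varepsilon}\le\min\Big\{2\varepsilon,\ \frac13,\ \frac{1-\delta}2\Big\}.$$
In particular, $\bar T=\kappa I+(1-\kappa)T$ is nonexpansive, $T$ is $2$-Lipschitz and $I-T$ is $3$-Lipschitz. Put
$$r_n=y_n-Ty_n,\quad d_n=x_{n+1}-u_{n+1},\quad s_n=u_{n+1}-Tu_{n+1},\quad v_n=y_{n+1}-Tu_{n+1},$$
$$E_n=\|y_n-z\|^2,\qquad W_n=\|r_n\|+\|d_n\|+\|s_n\|.$$
The argument has five steps.

**Step 1. An estimate for one iteration.** We have $x_{n+1}=y_n-\delta r_n$ and $2\langle r_n,y_n-z\rangle\ge(1-\kappa)\|r_n\|^2$. Together with Lemma 2.6, this gives
$$\|x_{n+1}-z\|^2\le E_n-\tfrac12\delta(1-\delta)\|r_n\|^2,\qquad\|u_{n+1}-z\|^2\le\|x_{n+1}-z\|^2-\nu\|d_n\|^2.$$
It follows that $W_n\le8\sqrt{E_n}$ and
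$$\|Tu_{n+1}-z\|^2\le E_n-\tfrac12\delta(1-\delta)\|r_n\|^2-\nu\|d_n\|^2+\kappa\|s_n\|^2.\tag{3.2}$$

**Step 2. Control of the last term in (3.2).** Fix $\Lambda<\Lambda_1<1/\rho$, with $\Lambda>\pi^2/4$ in general and $\Lambda>2$ in the gradient case. Take $M$ from Lemma 2.7, or $M=1$ in the gradient case. Put
$$w_n=W_n+\|v_n\|,\quad e_n=\|r_n\|+\|v_n\|+\varepsilon\|s_n\|,\quad\bar w_n=\sum_{j=0}^Mw_{n+j},\quad\bar e_n=\sum_{j=0}^Me_{n+j}.$$
Call a real sequence $\{\Psi_n\}$ *controlled* if $|\Psi_n|\le K(E_n+\bar w_n^2)$. We claim that, for small $c$, some controlled sequence satisfies
$$\|s_n\|^2\le\Lambda_1\|d_n\|^2+K(\|r_n\|^2+\|v_n\|^2)+\Psi_n-\Psi_{n+1}.\tag{3.3}$$

Write $L_n\lesssim L_n'$ if $L_n\le L_n'+K\bar e_n\bar w_n+\Psi_n-\Psi_{n+1}$ for some controlled sequence. Such inequalities can be added. We first show that
$$\|s_n\|^2\lesssim\Lambda\|d_n\|^2.\tag{3.4}$$

Let $X_n=y_n$ and $Y_n=u_{n+1}$. In the notation of Lemma 2.7,
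$$a_n=-d_n-\delta r_n,\qquad b_n=v_n-s_n.$$
Moreover,
$$\|X_n-\bar TX_n\|\le e_n,\qquad\|X_{n+1}-\bar TY_n\|\le2e_n,\qquad\|Y_n-JX_n\|\le e_n.$$
Since $\bar T$ and $J$ are nonexpansive, for $1\le m\le M$ we get
$$\begin{aligned}\|X_{n+m}-X_n\|&\le\|Y_{n+m-1}-X_n\|+3\bar e_n,\\ \|Y_{n+m}-Y_n\|&\le\|X_{n+m}-X_n\|+2\bar e_n.\end{aligned}\tag{3.5}$$
All these distances, and also $\bar e_n$, are at most $\bar w_n$. Squaring gives $\Gamma_{n,m}\ge-K\bar e_n\bar w_n$. In the general case, Lemma 2.7 now yields $\|b_n\|^2\lesssim\Lambda\|a_n\|^2$, and (3.4) follows.

In the gradient case, (3.5) with $m=1$ gives $\|s_n+d_{n+1}\|^2\lesssim\|s_n+d_n\|^2\lesssim\|d_n\|^2$. Hence
$$\langle s_n,d_{n+1}\rangle\lesssim\langle s_n,d_n\rangle,\qquad\|s_n\|^2\lesssim-2\langle s_n,d_n\rangle.\tag{3.6}$$
Write $\alpha B=\nabla G$. This gradient is $\frac2{1-\varepsilon}$-Lipschitz and vanishes at $z$, so $\{G(Y_n)-G(z)\}$ is controlled. We have $s_n=\nabla G(Y_n)$ and
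$$Y_n-Y_{n+1}=s_n+d_{n+1}+\delta r_{n+1}-v_n.$$
Put $\bar s_n=(s_n+s_{n+1})/2$. Lemma 2.1(iv), with $x=Y_n$ and $y=Y_{n+1}$, gives
$$\|\bar s_n\|^2+\langle s_{n+1},d_{n+1}\rangle=\langle s_{n+1},s_n+d_{n+1}\rangle+\tfrac14\|s_n-s_{n+1}\|^2\lesssim0.$$
With the first part of (3.6), this implies
$$0\le\|\bar s_n+d_{n+1}\|^2\lesssim\langle s_n,d_{n+1}\rangle+\|d_{n+1}\|^2\lesssim\langle s_n,d_n\rangle+\|d_n\|^2.$$
The second part of (3.6) now gives $\|s_n\|^2\lesssim2\|d_n\|^2$. So (3.4) holds in both cases.

For $\sigma>0$, Young's inequality bounds the error term in (3.4) by
$$\frac1{M+1}\sum_{j=0}^M\big(\sigma w_{n+j}^2+K_\sigma e_{n+j}^2\big),$$
where $K_\sigma$ depends only on $\sigma$ and $\rho$. Replacing $n+j$ by $n$ changes this expression by the difference of consecutive terms of a controlled sequence. Hence
$$\|s_n\|^2\le\Lambda\|d_n\|^2+\sigma w_n^2+K_\sigma e_n^2+\Psi_n-\Psi_{n+1}.$$
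The two error terms contribute at most $4\sigma$ to the coefficient of $\|d_n\|^2$, and at most $4\sigma+3K_\sigma\varepsilon^2$ to that of $\|s_n\|^2$. Choose first $\sigma$ and then $c$ small, and move the latter contribution to the left. This proves (3.3).

**Step 3. A Lyapunov sequence.** Fix $\theta>1$ with $\theta\Lambda_1\rho<1$, and put $\mu=\theta\varepsilon$. By (C3), $\mu\Lambda_1<\nu$. For small $c$ we also have $\kappa<\mu$ and $\mu K<\frac12\delta(1-\delta)$. Adding $\mu$ times (3.3) to (3.2), we find $\sigma_0>0$ such that
$$\|Tu_{n+1}-z\|^2+\mu\Psi_{n+1}\le\Phi_n-2\sigma_0W_n^2+\|v_n\|^2,\qquad\Phi_n:=E_n+\mu\Psi_n.\tag{3.7}$$

Let $h_n=\gamma f(x_{n+1})-ATu_{n+1}$ and $q=\gamma f(z)-Az$. Then $y_{n+1}=P_C(Tu_{n+1}+\beta_{n+1}h_n)$, so
$$\|v_n\|\le\beta_{n+1}\|h_n\|\le K'\beta_{n+1}(1+\sqrt{E_n})\tag{3.8}$$
and
$$E_{n+1}\le\|Tu_{n+1}-z\|^2+2\beta_{n+1}\langle h_n,Tu_{n+1}-z\rangle+\beta_{n+1}^2\|h_n\|^2.$$
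Both $x_{n+1}$ and $Tu_{n+1}$ lie within $W_n$ of $y_n$. Strong monotonicity of $A-\gamma f$ therefore gives
$$\langle h_n,Tu_{n+1}-z\rangle\le-\tau E_n+\langle q,y_n-z\rangle+K'W_n(1+\sqrt{E_n}).$$
Combining these estimates with (3.7) and Young's inequality, we obtain
$$\Phi_{n+1}\le\Phi_n-\sigma_0W_n^2-2\tau\beta_{n+1}E_n+2\beta_{n+1}\langle q,y_n-z\rangle+K'\beta_{n+1}^2(1+E_n).\tag{3.9}$$

**Step 4. The iterates are bounded.** For large $n$, (3.8) implies
$$\sqrt{E_{n+1}}\le3\sqrt{E_n}+K'\beta_{n+1},\qquad w_n\le9\sqrt{E_n}+K'\beta_{n+1}.$$
Iterating at most $M$ times gives $\bar w_n^2\le KE_n+o(1)$, where $o(1)$ denotes a null sequence. Since $\{\Psi_n\}$ is controlled, a final reduction of $c$ gives
$$\tfrac12E_n-o(1)\le\Phi_n\le\tfrac32E_n+o(1).\tag{3.10}$$
By (3.9) and (3.10), for large $n$,
$$\Phi_{n+1}\le\Phi_n-\tau\beta_{n+1}E_n+K'\beta_{n+1}\le(1-\tfrac23\tau\beta_{n+1})\Phi_n+K'\beta_{n+1}.$$
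Thus $\{\Phi_n\}$ is bounded above, and $\{E_n\}$ is bounded by (3.10).

**Step 5. Strong convergence.** Now (3.9) and (3.10) give
$$\Phi_{n+1}\le(1-\tfrac43\tau\beta_{n+1})\Phi_n+\beta_{n+1}(t_n+o(1)),\qquad t_n=2\langle q,y_n-z\rangle-\frac{\sigma_0W_n^2}{\beta_{n+1}}.$$
Suppose that $t_n\ge t>0$ along a subsequence. Along it, $W_n\to0$. Hence $y_n-\bar Ty_n\to0$ and $\|y_n-Jy_n\|\le2\|r_n\|+\|d_n\|\to0$. By Lemma 2.1(ii), a further subsequence of $\{y_n\}$ converges weakly to some $x\in\Theta$. Then $2\langle q,x-z\rangle\ge t$, contrary to (3.1).

So $\limsup t_n\le0$. Lemma 2.3, applied to $\max\{\Phi_n,0\}$, shows together with (3.10) that $E_n\to0$. Since $\|x_{n+1}-z\|^2\le E_n$, we conclude that $x_n\to z$. □

For the examples we take $C=H$, $F=0$, $\varphi=0$, $f=0$, $A=I$ and $\gamma=1$. These choices satisfy the corresponding hypotheses of Theorem 3.1, and (1.4) becomes
$$y_n=(1-\beta_n)U(x_n-\lambda Dx_n),\qquad x_{n+1}=(1-\delta)y_n+\delta Uy_n.\tag{3.11}$$
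In the next theorem $\varepsilon$ is a free parameter.

**Theorem 3.2.** Let $\delta,\varepsilon\in(0,1)$, $\lambda\in(0,2\beta)$, and $\beta_n\in(0,1)$ with $\beta_n\to0$. In each case below there are a finite-dimensional space $H$, a linear $\beta$-inverse strongly monotone mapping $D$, an $\varepsilon$-strict mapping $U:H\to H$ with $U0=0$, and a point $x_1$ for which (3.11) gives $\|x_n\|\to\infty$.

(i) $\varepsilon\ge\rho\nu$, where $\rho>4/\pi^2$ and $\nu$ is sufficiently small in terms of $\rho$. The dimension depends only on $\rho$.

(ii) $\varepsilon\ge\rho\nu$, where $\rho>1/2$ and $\nu$ is sufficiently small in terms of $\rho$. Here $H=\mathbb R^2$ and $I-U$ is the gradient of a convex function.

(iii) $\varepsilon\ge\min\{2\nu,\delta(1-\delta)\}$. Here $\dim H\le2$.

*Proof.* We always take $D=(I-Q)/(2\beta)$ with $Q$ a linear isometry. By Lemma 2.1(i), $D$ is $\beta$-inverse strongly monotone, and
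$$J=I-\lambda D=\nu I+(1-\nu)Q.$$
Steps 1–3 prove (i). Put $\rho_0=4/\pi^2$. Since strictness constants may be enlarged, we may assume in these steps that $\rho_0<\rho\le1/2$ and $\varepsilon=\rho\nu$.

**Step 1. A function on the circle.** Let $a_j=2/(4j^2-1)$ for $j\ge1$, so that $\sum a_j=1$. The Fourier series of $|\sin|$ gives
$$t(\zeta):=\frac\pi4|1-\zeta|=1-\operatorname{Re}\sum_{j\ge1}a_j\zeta^j,\qquad|\zeta|=1.$$
Fix $r\in(\frac12,1)$ with $6(1-r)<\rho-\rho_0$, and define
$$g(z)=1-r\sum_{j\ge1}a_jz^j,\qquad\frac1{g(z)}=\sum_{n\ge0}b_nz^n.$$
On the circle, $\operatorname{Re}g=1-r+rt>0$. The geometric series shows that $b_0=1$, $b_n\ge ra_n>0$ for $n\geq1$, and $\sum b_n<\infty$.

The coefficients of $g(z)/(1-z)$ are $1-r+r/(2j+1)$. They are the moments of a probability measure on $[0,1]$, so they are log-convex. Lemma 2.5 therefore gives $b_n\le b_{n-1}$.

On the circle, put
$$Q=-\zeta\,\frac{\bar g}{g},\qquad h=\frac{\rho|Q-\zeta|^2-|Q-1|^2}{2\operatorname{Re}g}.$$
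Since $|Q|=1$ and $\zeta-Q=2\zeta(\operatorname{Re}g)/g$, we have
$$\frac{|Q-\zeta|^2}{2\operatorname{Re}g}=2\operatorname{Re}\frac1g,\qquad\frac{|Q-1|^2}{2\operatorname{Re}g}=2\operatorname{Re}\frac\zeta g+\frac{2\rho_0t^2}{\operatorname{Re}g}.$$
The inequalities $|t-\operatorname{Re}g|\le1-r$ and $t\le2\operatorname{Re}g$ give $|t^2/\operatorname{Re}g-\operatorname{Re}g|\le3(1-r)$. Consequently,
$$|h-2\operatorname{Re}\chi|\le3(1-r),\qquad\chi:=\frac{\rho-\zeta}{g}-\rho_0g=\sum_{n\ge0}\chi_n\zeta^n.\tag{3.12}$$
This series converges absolutely. Its constant term is $\chi_0=\rho-\rho_0$, and for $n\ge1$,
$$\chi_n=\rho b_n-b_{n-1}+\rho_0ra_n\le(\rho+\rho_0-1)b_n\le0.$$

**Step 2. The space.** Choose $N\ge2$ so large that $2\sum_{i\ge0}\chi_{iN}>\rho-\rho_0$. Let $\mathbb E$ denote the mean over the $N$th roots of unity, and read congruences modulo $N$. For $j\not\equiv0$,
$$\mathbb E[2\operatorname{Re}\chi\cdot\operatorname{Re}\zeta^j]=\sum_{n\equiv j}\chi_n+\sum_{n\equiv-j}\chi_n\le0.$$
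Also $\mathbb E[2\operatorname{Re}\chi]>\rho-\rho_0>6(1-r)$. Hence (3.12) gives
$$\mathbb E[h]>0,\qquad\mathbb E[h\,(1-\operatorname{Re}\zeta^j)]>0\quad(j\not\equiv0).\tag{3.13}$$

Let $H$ be the $2N$-dimensional real space of complex functions on the $N$th roots of unity, with inner product
$$\langle x,x'\rangle=\mathbb E\Big[\frac{\operatorname{Re}(x\overline{x'})}{2\operatorname{Re}g}\Big].$$
Multiplication by $\zeta$ and multiplication by $Q$ are isometries, and we use the latter to define $D$. For every $j$,
$$\langle\zeta-Q,\zeta^j\rangle=\mathbb E\Big[\operatorname{Re}\frac{\zeta^{1-j}}g\Big]=\sum_{n\equiv j-1}b_n>0.\tag{3.14}$$
The objects $H$, $Q$ and $h$ depend only on $\rho$.

**Step 3. The mapping $U$.** The mapping $J$ is multiplication by $u=\nu+(1-\nu)Q$. For $R\ge1$, put
$$u^*=\varepsilon u+(1-\varepsilon)R\zeta,\qquad\sigma_j=\langle u,\zeta^ju\rangle-\langle u^*,\zeta^ju^*\rangle.$$
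First let $R=1$. Pointwise, $|u|^2=1-\nu(1-\nu)|Q-1|^2$, and so
$$|u|^2-|u^*|^2=(1-\varepsilon)\big(|u|^2-1+\varepsilon|u-\zeta|^2\big)=2\nu h\operatorname{Re}g+O(\nu^2).$$
Thus $\sigma_j=\nu\,\mathbb E[h\operatorname{Re}\zeta^j]+O(\nu^2)$ and $u^*-u=\zeta-Q+O(\nu)$. By (3.13) and (3.14), for all sufficiently small $\nu$,
$$\sigma_0>0,\qquad\sigma_0>\sigma_j\ \ (j\not\equiv0),\qquad\langle u^*-u,\zeta^j\rangle>0\ \ (\text{all }j).\tag{3.15}$$
These are finitely many strict inequalities. For each such $\nu$ they persist for some $R>1$, which we now fix.

Define $V$ on $2N$ rays by
$$V(s\zeta^i)=s\zeta^i,\qquad V(s\zeta^iu)=s\zeta^iu^*\qquad(s\ge0).$$
For $s,s'\ge0$, (3.15) gives
$$\|s\zeta^iu-s'\zeta^j\|^2-\|s\zeta^iu^*-s'\zeta^j\|^2=s^2\sigma_0+2ss'\langle u^*-u,\zeta^{j-i}\rangle\ge0,$$
$$\|s\zeta^iu-s'\zeta^ju\|^2-\|s\zeta^iu^*-s'\zeta^ju^*\|^2=(s-s')^2\sigma_0+2ss'(\sigma_0-\sigma_{j-i})\ge0.$$
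So $V$ is well defined and nonexpansive. Extend it to $H$ by Lemma 2.1(iii), and put $U=(V-\varepsilon I)/(1-\varepsilon)$. Then $U$ is $\varepsilon$-strict, $U0=0$, and
$$U(s\zeta^i)=s\zeta^i,\qquad UJ(s\zeta^i)=Rs\zeta^{i+1}\qquad(s\ge0).$$
Start at $x_1=1$. By induction every $y_n$ is fixed by $U$, and $x_{n+1}=R(1-\beta_n)\zeta x_n$. Since $R>1$ and $\beta_n\to0$, this proves (i).

**Step 4. Proof of (ii).** We may take $\varepsilon=\rho\nu$ and $\nu\le1/4$. Let $L=(1+\varepsilon)/(1-\varepsilon)$. On $\mathbb R^2$, put
$$Ux=x^++Lx^-,\qquad Q(s,t)=-(t,s),$$
where $x^\pm=\max\{\pm x,0\}$ coordinatewise. Then $\varepsilon I+(1-\varepsilon)U$ is the coordinatewise absolute value, so $U$ is $\varepsilon$-strict. Also, $I-U$ is the gradient of the convex function $\|x^-\|^2/(1-\varepsilon)$.

For $0\le t\le2\nu$, the first coordinate of $J(1,t)$ has modulus at most $\nu$. The second is at most $-(1-\nu-2\nu^2)\le-\frac12$. Hence $UJ(1,t)=R'(t',1)$, where $0\le t'\le2\nu$ and
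$$R'\ge L(1-\nu-2\nu^2)=1+(2\rho-1)\nu+O(\nu^2).$$
This point is fixed by $U$. Both $U$ and $J$ are positively homogeneous and commute with the exchange of coordinates. Thus, starting from $x_1=(1,0)$, iteration $n$ multiplies the larger coordinate by at least $(1-\beta_n)L(1-\nu-2\nu^2)$. For small $\nu$ this proves (ii).

**Step 5. Proof of (iii).** If $\varepsilon\ge2\nu$, take $H=\mathbb R$, $Q=-1$, $Ux=x^++Lx^-$ with $L=(1+\varepsilon)/(1-\varepsilon)$, and $x_1=1$. Then $x_{n+1}=(1-\beta_n)L(1-2\nu)x_n$, and $L(1-2\nu)\ge1+\varepsilon$.

If $\varepsilon\ge\delta(1-\delta)$, take $H=\mathbb C$, $Q=1$, $x_1=1$, and let $U$ be multiplication by $(e^{i\vartheta}-\varepsilon)/(1-\varepsilon)$. With $t=|1-U|^2$,
$$|U(1-\delta+\delta U)|^2=(1+\varepsilon t)\big(1-\delta(1-\delta-\varepsilon)t\big).$$
This exceeds $1$ for small $\vartheta>0$, so again $\|x_n\|\to\infty$. □

We say that (1.4) *always converges* on a class of problems if, for every problem in the class with $\Theta\neq\emptyset$, it converges strongly to the solution of (3.1). Here $H$ and $x_1$ are arbitrary, $\{\beta_n\}$ is any sequence satisfying (C1), and $F,\varphi,B,D,f,A,\gamma$ range over the data allowed in Theorem 3.1. In both corollaries, $\xi,\beta>0$ and $\delta\in(0,1)$ are fixed.

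**Corollary 3.3.** Fix $\alpha\in(0,2\xi)$. Let $k^*(\lambda)$ be the supremum of those $k<1$ for which (1.4) always converges when $S$ is $k$-strict. Then
$$\lim_{\lambda\uparrow2\beta}\frac{k^*(\lambda)}{1-\lambda/(2\beta)}=\frac4{\pi^2}.$$

*Proof.* The class of problems increases with $k$. Let $k=\rho\nu$. Since $\ell>0$ is fixed, (1.5) gives $\varepsilon=(\rho+o(1))\nu$. If $\rho<4/\pi^2$, Theorem 3.1 applies for small $\nu$, with a slightly larger $\rho$. If $\rho>4/\pi^2$, apply Theorem 3.2(i) with $\varepsilon=k$, and take $S=U$ and $B=0$. Then $0\in\Theta$ and the iterates are unbounded. □

**Corollary 3.4.** Fix $k<0$. Let $\alpha^*(\lambda)$ be the supremum of those $\alpha$ for which (1.4) always converges when $S$ is $k$-strict. Let $\alpha^*_\nabla(\lambda)$ be the corresponding supremum in the gradient case. Then
$$\lim_{\lambda\uparrow2\beta}\frac{\alpha^*(\lambda)/(2\xi)-1}{1-\lambda/(2\beta)}=\frac4{\pi^2},\qquad\lim_{\lambda\uparrow2\beta}\frac{\alpha_\nabla^*(\lambda)/(2\xi)-1}{1-\lambda/(2\beta)}=\frac12.$$

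*Proof.* Using a step $\alpha'<\alpha$ amounts to replacing $B$ by $(\alpha'/\alpha)B$, which stays in the same class and preserves $\Theta$. So the admissible steps form an interval with left endpoint $0$.

Let $\alpha=2\xi(1+\rho\nu)$. For small $\nu$ we have $\ell>k$, and both $-\ell$ and the number $\varepsilon$ in (1.5) equal $(\rho+o(1))\nu$. Theorem 3.1 gives the two lower bounds.

For the upper bounds, apply Theorem 3.2(i) or (ii) with $\varepsilon=-\ell$, and take $S=I$ and $B=(I-U)/\alpha$. By Lemma 2.1(i), $B$ is inverse strongly monotone with constant $\alpha(1+\ell)/2=\xi$. Again $0\in\Theta$ and the iterates are unbounded. □

**Remark 3.5.** The restriction involving $\nu$ is a nonlinear effect. Let $U:H\to H$ be linear and $\varepsilon$-strict with $0\le\varepsilon\le\delta(1-\delta)/(1+\delta)$, and put $U_\delta=(1-\delta)I+\delta U$. Then $U_\delta$ is nonexpansive and commutes with $U$, so
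$$\|U_\delta Ux\|^2\le\|U_\delta x\|^2+\varepsilon\|x-Ux\|^2\le\|x\|^2-\big(\delta(1-\delta-\varepsilon)-\varepsilon\big)\|x-Ux\|^2\le\|x\|^2.$$
Hence, under (C1) and $D0=0$, the sequence (3.11) tends to $0$ for every $\lambda\in(0,2\beta)$.

For nonlinear $U$, Theorems 3.1 and 3.2(iii) locate the critical $\varepsilon$ within an absolute factor for all $\delta$ and $\nu$. We have obtained its exact asymptotics only for fixed $\delta$ and $\nu\to0$. Its exact value for fixed $\nu$ remains open.
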